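\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tod}{\xrightarrow[n\to\infty]{\mathrm{d}}}

\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf Fluctuations of the Maclaurin ratio for all pairs of orders}
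\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p\in[1,\infty)$. We study the ratio of the $l$th to the $k$th $p$-generalized symmetric mean of a random vector whose direction follows the cone measure or the surface measure on the $\ell_p^n$-sphere. For fixed $k$, Fr\"uhwirth, Juhos, and Prochno obtained central limit theorems when $l$ is fixed or $l=n$, and in the second case a Berry--Esseen bound of order $\sqrt{\log(n)/n}$. We prove a single Berry--Esseen bound for all $1\le k<l\le n$, with explicit centering and scaling and a constant depending only on $p$. Its order is $N^{-1/2}$, where
\[
N=n-k\quad\text{if }p>1,\qquad N=\frac{n-k}{\log(en/(n-k))}\quad\text{if }p=1.
\]
For the cone measure and large $N$, this order is attained at $l=n$. In particular, the logarithm in the earlier bound can be removed, as was conjectured. We also determine the limit laws that arise when $N$ stays bounded. None of them is Gaussian, so the ratio is asymptotically normal if and only if $N\to\infty$.
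\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

Maclaurin's inequality places a chain of means between the arithmetic and the geometric mean. Let $e_k$ be the elementary symmetric polynomial of degree $k$, and for $x\in\R^n$ and $1\le k\le n$ put
\[
S_{k,p}^{(n)}(x):=\Bigl(\tbinom nk^{-1}e_k(|x_1|^p,\dotsc,|x_n|^p)\Bigr)^{1/(kp)}.
\]
The inequality says that these means decrease in $k$. Equivalently, the \emph{Maclaurin ratio}
\[
\Rat_{k,l,p}^{(n)}:=\frac{S_{l,p}^{(n)}}{S_{k,p}^{(n)}},\qquad 1\le k<l\le n,
\]
is at most $1$. Its distribution at a random point tells us with which constant, and with which probability, the inequality can be reversed.

The pair $(k,l)=(1,n)$ corresponds to the AM--GM inequality. Gluskin and Milman~\cite{GM} and Aldaz~\cite{Al} studied its reversal on the Euclidean sphere. On $\ell_p^n$-balls and spheres, Kabluchko, Prochno, and Vysotsky~\cite{KPV} proved a central limit theorem (CLT) and a large deviations principle, and these were refined by Th\"ale~\cite{Th} and by Kaufmann and Th\"ale~\cite{KT}. Fr\"uhwirth, Juhos, and Prochno~\cite{FJP} then treated other pairs by means of U-statistics. For fixed $k$ and $l=n$ they obtained a CLT, a moderate deviations principle, and a Berry--Esseen bound $c_{k,p}\sqrt{\log(n)/n}$, in which they conjectured the logarithm to be unnecessary. For fixed $k$ and fixed $l$ they obtained a CLT under the cone measure, without a rate.

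A separate line of work concerns symmetric polynomials of growing degree in independent random variables. Hal\'asz and Sz\'ekely~\cite{HS} found the law of large numbers by the saddle point method, and Bochi, Iommi, and Ponce~\cite{BIP} gave deterministic inequalities behind it. Limit distributions for degrees proportional to $n$ are due to Sz\'ekely~\cite{Sz}, van Es~\cite{vE}, and Major~\cite{Ma}. Van Es and Helmers~\cite{vEH} proved asymptotic normality of a single polynomial of degree $k=o(\sqrt n)$, with rate $k/\sqrt n$ in a slightly smaller range. Recently, Jalowy and Marynych~\cite{JM} proved a functional CLT for $\alpha\mapsto\log e_{\lfloor\alpha n\rfloor}$, locally uniformly on $(0,1)$. It yields asymptotic normality of the Maclaurin ratio, without a rate, when $k/n$ and $l/n$ tend to distinct points of $(0,1)$. It does not identify the fluctuations when $l-k=o(n)$, since the leading Gaussian terms then cancel.

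In this article we treat all pairs $k<l$ at once, with a rate of convergence, and we find exactly where asymptotic normality ends.

\subsection{Main results---fluctuations for arbitrary orders}

The ratio is homogeneous of degree $0$, so only the direction of the random vector matters. The following assumption covers all distributions considered in~\cite{FJP}, among them the uniform distribution on the $\ell_p^n$-ball.

\begin{ass}\label{ass}
We have $p\in[1,\infty)$, and the ratio is evaluated at an almost surely nonzero random vector $X\in\R^n$ such that $X/\|X\|_p$ follows either the cone probability measure (the \emph{cone case}) or the surface probability measure on the unit sphere of $\ell_p^n$.
\end{ass}

Let $\xi$ have the gamma distribution with shape $1/p$ and scale $p$, so that $\E\xi=1$ and $\Var\xi=p$. For $t\in[0,1)$ let $c_t>0$ be the unique solution of
\[
\E\Bigl[\frac{\xi}{c_t+t\xi}\Bigr]=1,
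\]
and put $c_1:=0$. For $0<t<1$ and $c,x>0$ define
\[
F(t,c;x):=\frac1t\log\Bigl(1+\frac{tx}{c}\Bigr)+\log c+\frac{1-t}{t}\log(1-t),\qquad f_t(x):=F(t,c_t;x).
\]
Set also $f_0(x):=x-1$, $f_1(x):=\log x$, and $h(t):=\E f_t(\xi)$. The number $e^{h(t)}$ is the Hal\'asz--Sz\'ekely mean of $\xi$ with parameter $t$; see \cite{HS,BIP}. For $1\le k<l\le n$ our centering and scaling are
\[
r:=\exp\Bigl(\frac{h(l/n)-h(k/n)}{p}\Bigr),\qquad
\sigma^2:=\frac{\Var[f_{l/n}(\xi)-f_{k/n}(\xi)]}{p^2n}.
\]
The role of the sample size is played by
\[
N:=\begin{cases}n-k&\text{if }p>1,\\[1mm] \dfrac{n-k}{\log(en/(n-k))}&\text{if }p=1.\end{cases}
\]
Throughout, $Z$ is a standard normal variable and $\dK(Y,Y'):=\sup_y|\PP[Y\le y]-\PP[Y'\le y]|$.

\subsubsection{Berry--Esseen bounds}

\begin{thmalpha}\label{thmA}
Under Assumption~\ref{ass} there is a constant $C_p$, depending only on $p$, such that for all $1\le k<l\le n$,
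\[
\dK\biggl(\frac1\sigma\Bigl(\frac{\Rat_{k,l,p}^{(n)}}{r}-1\Bigr),Z\biggr)\le\frac{C_p}{\sqrt N}.
\]
Moreover, $\sigma$ lies between $C_p^{-1}$ and $C_p$ times $\dfrac{(l-k)\sqrt N}{n(n-k)}$.
\end{thmalpha}

Thus the rate is $n^{-1/2}$, uniformly in $l$, as long as $k/n$ stays away from $1$. In that range $\sigma$ can be as small as $n^{-3/2}$, and the proof then requires a linearization of $\log\Rat_{k,l,p}^{(n)}$ with an error of order $n^{-2}$. We obtain it from a local estimate for sums of Bernoulli variables that is accurate in both the Poisson and the Gaussian regime. Orders close to $n$ are handled with Newton's inequalities and a Poincar\'e inequality. A theorem of Chen and Shao~\cite{CS} turns these estimates into the stated bound.

The next theorem shows that, as a bound valid for all $l$, Theorem~\ref{thmA} has the best possible dependence on $n$ and $k$.

\begin{thmalpha}\label{thmB}
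In the cone case of Assumption~\ref{ass} there is a constant $C_p$ such that, for $l=n$ and all $1\le k<n$ with $N\ge C_p$,
\[
\dK\biggl(\frac1\sigma\Bigl(\frac{\Rat_{k,n,p}^{(n)}}{r}-1\Bigr),Z\biggr)\ge\frac{1}{C_p\sqrt N}.
\]
\end{thmalpha}

To compare with~\cite{FJP}, we express the constants used there in terms of $\xi$:
\[
m_p:=\frac1p\,\E\log\xi,\qquad s_p^2:=\frac1{p^2}\Var[\log\xi-\xi],\qquad \rho_p^2:=\frac14\Var\bigl[(\xi-1-p)^2\bigr].
\]

\begin{cor}\label{cor1}
Under Assumption~\ref{ass} there is a constant $C_p$ such that for all $1\le k<l\le n$,
\begin{align}
\dK\Bigl(\sqrt n\bigl(e^{-m_p}\Rat_{k,n,p}^{(n)}-1\bigr),s_pZ\Bigr)&\le\frac{C_p\,k}{\sqrt n},\label{cor1a}\\
\dK\Bigl(\sqrt n\Bigl(\frac{np}{l-k}\bigl(\Rat_{k,l,p}^{(n)}-1\bigr)+\frac p2\Bigr),\rho_pZ\Bigr)&\le\frac{C_p\,l}{\sqrt n}.\label{cor1b}
\end{align}
In the cone case and for $n\ge C_p$, the left-hand side of~\eqref{cor1a} is at least $C_p^{-1}\min\{1,k/\sqrt n\}$.
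\end{cor}

For fixed $k$, the bound \eqref{cor1a} proves the conjecture of~\cite{FJP}. The bound \eqref{cor1b} adds a rate to their CLT for two fixed orders, and extends it to $l=o(\sqrt n)$ and to the surface measure.

\subsubsection{Non-Gaussian limits}

Let $\Gamma_1<\Gamma_2<\dotsb$ be the points of a Poisson process of unit intensity on $(0,\infty)$. Define
\[
\mathcal E_j:=e_j(\Gamma_1^{-p},\Gamma_2^{-p},\dotsc)\quad(p>1,\ j\ge0),\qquad
\zeta(y):=\sum_{i=1}^\infty\Bigl(\frac1{\Gamma_i+y}-\frac1i\Bigr)\quad(y\ge0).
\]
Almost surely $\Gamma_i=i+O(i^{2/3})$, so that $0<\mathcal E_j<\infty$ and $\zeta$ is continuous.

\begin{thmalpha}\label{thmC}
Let Assumption~\ref{ass} hold, let $k=k_n<l=l_n\le n$, and put $m:=n-k$, $m':=n-l$.
\begin{enumerate}
\item If $p>1$ and $m,m'$ are fixed, then, with $d_p:=p\,\Gamma(1+1/p)^p$,
\[
np\bigl(1-\Rat_{k,l,p}^{(n)}\bigr)-(l-k)\bigl((p-1)\log n+pm_p-\log d_p\bigr)\tod\log\frac{m!\,\mathcal E_m}{m'!\,\mathcal E_{m'}}.
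\]
\item If $p=1$, $m/\log n\to\lambda<\infty$, and $m'/\log n\to\lambda'$, then, with Euler's constant $\gamma$,
\[
\log n\,\Bigl(\frac{n}{l-k}\bigl(1-\Rat_{k,l,1}^{(n)}\bigr)-\log\log n+\gamma\Bigr)\tod\int_0^1\zeta\bigl(\lambda'+(\lambda-\lambda')u\bigr)\dd u.
\]
\end{enumerate}
None of these limits is constant or Gaussian.
\end{thmalpha}

Here the fluctuations come from the smallest coordinates of the vector. Together with Theorem~\ref{thmA} this gives the exact range of the CLT.

\begin{cor}\label{cor2}
Let Assumption~\ref{ass} hold and let $1\le k_n<l_n\le n$. Some affine normalization of $\Rat_{k_n,l_n,p}^{(n)}$ converges in distribution to $Z$ if and only if $N\to\infty$. For $p>1$ this means $n-k_n\to\infty$, and for $p=1$ it means $(n-k_n)/\log n\to\infty$.
\end{cor}

\begin{rem}
The lower bound of Theorem~\ref{thmB} is proved for $l=n$; we do not claim it for every individual $l$. The constants are not claimed to be uniform in $p$.
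\end{rem}

\subsection*{Organization of the paper}

Section~\ref{sec2} collects the probabilistic tools and two facts about symmetric polynomials. In Section~\ref{sec3} we estimate the linear term and the remainder of $\log\Rat_{k,l,p}^{(n)}$, and then prove the theorems and the corollaries.

\section{Notation and preliminaries}\label{sec2}

\subsection{Notation}

We put $a:=1/p$, so that the density of $\xi$ is proportional to $x^{a-1}e^{-x/p}$. The variables $\xi_1,\dotsc,\xi_n$ are independent copies of $\xi$, and $\av{\phi}:=\frac1n\sum_{i=1}^n\phi(\xi_i)$. Unless stated otherwise, $C$ and the constants implied by $O$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $p$. We use $O_\PP$ and $o_\PP$ for orders in probability, and the conventions $e_0=1$ and $e_{-1}=0$.

\subsection{Tools from probability}

For $U=U(\xi_1,\dotsc,\xi_n)$, let $U^{(i)}$ be obtained by replacing $\xi_i$ with an independent copy, and set
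\[
\|U\|_*^2:=\E U^2+\sum_{i=1}^n\E(U-U^{(i)})^2.
\]
This is a norm, and the norm of $|U|$ is at most that of $U$.

\begin{prop}\label{CS}
Let $W=\sum_{i=1}^n\phi(\xi_i)$ have mean $0$ and variance $1$. If $|T-W|\le\Lambda$ on an event $G$, where $\Lambda=\Lambda(\xi_1,\dotsc,\xi_n)$, then
\[
\dK(T,Z)\le6.1\,n\,\E|\phi(\xi)|^3+2\|\Lambda\|_*+\PP[G^c].
\]
\end{prop}

\begin{proof}
By Chen and Shao \cite[Theorem~2.1]{CS},
\[
\dK(W\pm\Lambda,Z)\le6.1\,n\,\E|\phi(\xi)|^3+\E|W\Lambda|+\sum_{i=1}^n\E\bigl|\phi(\xi_i)(\Lambda-\Lambda^{(i)})\bigr|.
\]
Now use the Cauchy--Schwarz inequality and the fact that $W-\Lambda\le T\le W+\Lambda$ on $G$.
\end{proof}

We shall bound $\|\cdot\|_*$ in two ways. First, for $S=\sum_i\phi(\xi_i)$ with $\E\phi(\xi)=0$,
\begin{equation}\label{square}
n\,\E\phi(\xi)^2+n\,\E\phi(\xi)^4\lesssim1\quad\Longrightarrow\quad\|S^2\|_*\lesssim1.
\end{equation}
Indeed, $\E S^4\lesssim1$, and $S^2-(S^{(i)})^2=2(\phi_i-\phi_i')(S-\phi_i)+\phi_i^2-\phi_i'^2$, where $\phi_i=\phi(\xi_i)$ and its copy $\phi_i'$ are independent of $S-\phi_i$.

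Second, $\log\xi$ has a log-concave density on $\R$ and therefore satisfies a Poincar\'e inequality; see~\cite{Bo}. Applying it in each coordinate, after the Efron--Stein inequality, gives for smooth $U\in L^2$
\begin{equation}\label{poinc}
2\Var U\le\sum_{i=1}^n\E(U-U^{(i)})^2\lesssim\E\sum_{i=1}^n(\xi_i\,\partial_iU)^2.
\end{equation}

\subsection{Measures on the $\ell_p^n$-sphere}

By \cite{SZ,RR}, in the cone case the vector $(|X_i|^p/\|X\|_p^p)_{i\le n}$ has the law of $(\xi_i/\sum_j\xi_j)_{i\le n}$. By \cite[Theorem~2]{NR}, the total variation distance between the cone and the surface measure is $O(n^{-1/2})$. Since $N\le n$, it suffices to prove all our results in the cone case. From now on we therefore write $\Rat=\Rat_{k,l,p}^{(n)}$ and take
\begin{equation}\label{red}
p\log\Rat=L_l-L_k,\qquad L_j:=\frac1j\log\Bigl(\tbinom nj^{-1}e_j(\xi_1,\dotsc,\xi_n)\Bigr).
\end{equation}

\subsection{Elementary symmetric polynomials}

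The following representation is the probabilistic form of the saddle point method. It underlies H\'ajek's theory of rejective sampling~\cite{Ha} and is also used in~\cite{JM}.

Let $1\le j<n$, $t=j/n$, and $c>0$. Given the $\xi_i$, let $P_j(c)$ be the probability that independent Bernoulli variables with success probabilities $t\xi_i/(c+t\xi_i)$ sum to $j$. Then
\[
P_j(c)=\frac{(t/c)^j\,e_j(\xi_1,\dotsc,\xi_n)}{\prod_i(1+t\xi_i/c)}.
\]
With $\omega_j:=\binom njt^j(1-t)^{n-j}$, taking logarithms gives
\begin{equation}\label{rep}
L_j=\av{F(t,c;\cdot)}+\frac1j\log\frac{P_j(c)}{\omega_j}.
\end{equation}
Define $U_j:=\log(P_j(c_t)/\omega_j)$ and $U_n:=0$. For $c=c_t$ the Bernoulli variables are unconditionally i.i.d.\ with mean $t$. Hence, for $1\le j\le n$,
\begin{equation}\label{U}
L_j=\av{f_{j/n}}+\frac{U_j}{j},\qquad\E e^{U_j}=1.
\end{equation}

We also need a standard consequence of Newton's inequalities.

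\begin{lem}\label{newton}
For $x\in(0,\infty)^n$ put $\theta_{i,j}:=x_i\,\partial_i\log e_j(x)$ and $z_j:=e_{j-1}(x)/e_j(x)$, $0\le j\le n$. Then $\sum_i\theta_{i,j}=j$, and for $j\ge1$,
\[
\theta_{i,j}=z_jx_i(1-\theta_{i,j-1}),\qquad\theta_{i,j-1}\le\frac{z_jx_i}{1+z_jx_i}\le\theta_{i,j}.
\]
\end{lem}

\begin{proof}
The first claim is Euler's identity. Let $\tilde e_j$ be the polynomial in the variables other than $x_i$. Then $e_j=\tilde e_j+x_i\tilde e_{j-1}$ and $\theta_{i,j}=x_i\tilde e_{j-1}/e_j$, which gives the recursion. The inequality $\theta_{i,j-1}\le\theta_{i,j}$ is equivalent to $\tilde e_{j-2}\tilde e_j\le\tilde e_{j-1}^2$, which follows from Newton's inequalities. Inserting it into the recursion gives both bounds.
\end{proof}

\section{Proofs}\label{sec3}

\subsection{The linear term}

For $t\in[0,1]$ put
\[
b_t(x):=\frac{x}{c_t+tx}=xf_t'(x),\qquad q_t:=1-tb_t,\qquad v_t:=\E[b_tq_t].
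\]
Inside expectations, functions are evaluated at $\xi$. Note that $\E b_t=1$ and $\E q_t=1-t$.

\begin{lem}\label{saddle}
The function $t\mapsto c_t$ is smooth on $[0,1)$, and uniformly on this interval,
\[
\frac1{1-t}\le-\frac{c_t'}{c_t}\lesssim\frac1{1-t},\qquad v_t\asymp1-t,\qquad b_t(x)\lesssim1+x,
\]
and $\E|b_t-1|^j+\E(b_tq_t)^j\lesssim1-t$ for $j\in\{2,4\}$. Moreover, $c_t^a\asymp1-t$ if $p>1$, and $c_t\asymp(1-t)/\log\frac e{1-t}$ if $p=1$. In particular $N\asymp nc_{k/n}^a$.
\end{lem}

\begin{proof}
The implicit function theorem gives smoothness (one-sided at $0$) and $c_t'/c_t=-\E b_t^2/v_t$. Since $\E b_t^2\ge1$ and $v_t=1-t\,\E b_t^2\le1-t$, we get the lower bound for $-c_t'/c_t$. As $c_0=1$, it implies $c_t\le1-t$. Also $b_t(x)\le\min\{x/c_t,1/t\}\lesssim1+x$.

By continuity, the other claims need only be checked for $t$ near $1$. There $w:=c_t/t$ is small, and the substitution $x=wu$ gives
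\[
1-t=\E\frac{w}{w+\xi}\asymp w^a\int_0^\infty\frac{u^{a-1}e^{-wu/p}}{1+u}\dd u,\qquad
tv_t=\E\frac{w\xi}{(w+\xi)^2}\asymp w^a\int_0^\infty\frac{u^{a}e^{-wu/p}}{(1+u)^2}\dd u.
\]
Both integrals are of order $1$ if $a<1$, and of order $\log(1/w)$ if $a=1$. This gives the orders of $c_t$ and $v_t$, and hence the upper bound for $-c_t'/c_t$. The moment bounds follow from $b_t\le1/t$, $b_t-1=(1-t-q_t)/t$, and $\E q_t^j\le\E q_t=1-t$.
\end{proof}

\begin{lem}\label{linear}
Let $0\le s<t\le1$, $\delta:=(t-s)/(1-s)$, and $g:=f_t-f_s-h(t)+h(s)$. Then
\[
\E g^2\asymp\delta^2c_s^a,\qquad\E|g|^j\lesssim\delta^jc_s^a\quad(j=3,4).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{saddle}, $(1-\delta)^C\le c_t/c_s\le1-\delta$, so $\delta c_s\le c_s-c_t\lesssim\delta c_s$. We have
\begin{equation}\label{gprime}
g'(x)=\frac{c_s-c_t-\delta(1-s)x}{(c_s+sx)(c_t+tx)}.
\end{equation}
On $J:=[c_s/4,c_s/2]$ this is at least $2\delta/(9c_s)$, and the density of $\xi$ is $\gtrsim c_s^{a-1}$ there. Hence
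\[
\E g^2\gtrsim c_s^{a-1}\int_Jg(x)^2\dd x\gtrsim c_s^{a-1}(\delta/c_s)^2c_s^3=\delta^2c_s^a.
\]

For the upper bounds, let $j\in\{2,3,4\}$. As $g(\xi)$ is centered, it suffices to bound $\E|g(\xi)-g(1)|^j$. By \eqref{gprime},
\[
|xg'(x)|\lesssim\delta\bigl(q_s(x)+(1-s)b_s(x)\bigr)b_t(x).
\]
If $s\le1/2$, this is $O(\delta(1+x)^2)$ and $c_s\asymp1$, which suffices. If $s>1/2$, then $b_s,b_t\le2$ and $q_s(x)\le2c_s/(c_s+x)$. Integrating and using $c_s\le1-s$, we get
\[
|g(x)-g(1)|\lesssim\delta\bigl(\log(1+c_s/x)+(1-s)(1+|\log x|)\bigr).
\]
It remains to note that $(1-s)^2\lesssim c_s^a$ by Lemma~\ref{saddle}, and that for all $w>0$,
\begin{equation}\label{logmom}
\E\log^j(1+w/\xi)\lesssim w^a\int_0^\infty\log^j(1+1/u)\,u^{a-1}\dd u\lesssim w^a.\qedhere
\end{equation}
\end{proof}

\subsection{Sums of Bernoulli variables at their mean}

Local expansions for Bernoulli sums are classical; see \cite{Ha,AGL}. We need a version whose error is small also when the mean is bounded and the success probabilities are small.

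\begin{lem}\label{local}
Let $B$ be a sum of independent Bernoulli variables with success probabilities $\eta_1,\dotsc,\eta_n$, and let $V:=\Var B>0$. Then $\max_i\PP[B=i]\lesssim(1+V)^{-1/2}$. If $j:=\E B$ is an integer, then
\[
\bigl|\sqrt{2\pi V}\,\PP[B=j]-\nu_j\bigr|\lesssim\frac{\sum_i\eta_i^3}{jV},\qquad\text{where }\nu_j:=\sqrt{2\pi j}\,\frac{e^{-j}j^j}{j!}\in[1/2,1].
\]
The implied constants are absolute.
\end{lem}

\begin{proof}
We use Laplace's method in the following form. Let $M\ge1$, and suppose that $|\chi(\varphi)|\le e^{-M\varphi^2/C}$ on $[-\pi,\pi]$ and
\[
\chi(\varphi)=\exp\bigl(-A\varphi^2/2+D\varphi^3+O(M\varphi^4)\bigr)\qquad(|\varphi|\le1/2),
\]
where $A,D\in\mathbb C$ satisfy $\operatorname{Re}A\gtrsim M$ and $|A|+|D|\lesssim M$. Then
\begin{equation}\label{laplace}
\sqrt{\frac A{2\pi}}\int_{-\pi}^\pi\chi(\varphi)\dd\varphi=1+O(1/M).
\end{equation}
Indeed, for $|\varphi|\le M^{-1/3}/2$ we have $\chi=e^{-A\varphi^2/2}(1+D\varphi^3+O(M\varphi^4+M^2\varphi^6))$. The odd term integrates to zero, and the remaining range contributes $O(e^{-M^{1/3}/C})$.

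Put $w:=e^{\ii\varphi}-1$. Since $|1+\eta w|^2=1-\eta(1-\eta)|w|^2$, the characteristic function $\prod_i(1+\eta_iw)$ of $B$ has modulus at most $e^{-V|w|^2/2}$. Fourier inversion gives the first claim.

For the second claim, let $\chi:=e^{-\ii j\varphi}\prod_i(1+\eta_iw)$, so that $2\pi\PP[B=j]=\int_{-\pi}^\pi\chi$. For $|\varphi|\le1/2$, the derivatives of $\log(1+\eta w)$ of orders $2$, $3$, and $4$ are $O(\eta(1-\eta))$. So \eqref{laplace} with $M=A=V$ gives
\begin{equation}\label{crude}
\sqrt{2\pi V}\,\PP[B=j]=1+O(1/V)=\nu_j+O(1/V).
\end{equation}
Here we used Stirling's formula and $V\le j$; for $V<1$ the estimate is trivial. Put $\alpha:=\sum_i\eta_i^2/j$ and $\beta:=\sum_i\eta_i^3/j$. Then $V=j(1-\alpha)$ and $\alpha^2\le\beta\le\alpha$. By \eqref{crude}, we may assume that $\alpha$ is smaller than a suitable absolute constant.

For complex $|\alpha'|,|\beta'|\le1/5$ define
\[
\chi_{\alpha',\beta'}:=\exp\Bigl(j\Bigl(w-\ii\varphi-\frac{\alpha'w^2}2+\frac{\beta'w^3}3\Bigr)\Bigr),\qquad
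\Psi(\alpha',\beta'):=\sqrt{\frac{j(1-\alpha')}{2\pi}}\int_{-\pi}^\pi\chi_{\alpha',\beta'}\dd\varphi.
\]
As $\operatorname{Re}w=-|w|^2/2$ and $|w|\le2$, we have $|\chi_{\alpha',\beta'}|\le e^{-j|w|^2/4}$. Next, $(1+z)e^{-z+z^2/2-z^3/3}=1+O(|z|^4)$ for $|z|\le2$, and $\sum_i\eta_i^4\le j\beta$. Since $\beta$ is small, it follows that
\[
|\chi-\chi_{\alpha,\beta}|\le e^{-j|w|^2/4}\bigl(e^{Cj\beta|w|^4}-1\bigr)\lesssim j\beta|w|^4e^{-j|w|^2/8}.
\]
Hence $\sqrt{2\pi V}\,\PP[B=j]=\Psi(\alpha,\beta)+O(\beta/j)$.

By \eqref{laplace} with $M=j$ and $A=j(1-\alpha')$, the holomorphic function $\Psi-1$ is $O(1/j)$ on the whole polydisc. Cauchy's estimates therefore give
\[
\Psi(\alpha,\beta)=\Psi(0,0)+\alpha\,\partial_1\Psi(0,0)+O\bigl((\alpha^2+\beta)/j\bigr).
\]
Let $\pi_i:=e^{-j}j^i/i!$ and $\pi_{-1}:=0$. Fourier inversion gives $\Psi(0,0)=\sqrt{2\pi j}\,\pi_j=\nu_j$ and
\[
\partial_1\Psi(0,0)=-\tfrac12\sqrt{2\pi j}\,\bigl(\pi_j+j(\pi_{j-2}-2\pi_{j-1}+\pi_j)\bigr)=0,
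\]
because $\pi_{j-1}=\pi_j$ and $\pi_{j-2}=(1-1/j)\pi_j$. As $\alpha^2\le\beta$ and $V\le j$, the lemma follows.
\end{proof}

\subsection{The remainder}

We first bound a single remainder $U_j$ from \eqref{U}. The bound holds however close $j$ is to $n$.

\begin{prop}\label{edge}
For $n/2\le j\le n$ we have $\|U_j\|_*\lesssim1$.
\end{prop}

\begin{proof}
We may assume $m:=n-j\ge1$. Put $t:=j/n$, $z:=t/c_t$, and
\[
\eta_i:=\frac{z\xi_i}{1+z\xi_i},\qquad D:=\sum_i\eta_i-j,\qquad V:=\sum_i\eta_i(1-\eta_i).
\]
Then $\E D=0$ and $\E D^2\le n\,\E q_t^2\le m$. Also $\E V=ntv_t\asymp m$ and $\Var V\le\E V$, so that
\begin{equation}\label{smallV}
\PP[V<\E V/2]\lesssim1/m.
\end{equation}

Apply Lemma~\ref{newton} to $x=(\xi_i)_{i\le n}$ and put $\tilde\eta_i:=z_j\xi_i/(1+z_j\xi_i)$. We have $\xi_i\,\partial_iU_j=\theta_{i,j}-\eta_i$. This is bounded, so in particular $U_j\in L^2$. Moreover,
\begin{equation}\label{l1}
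\sum_i|\theta_{i,j}-\tilde\eta_i|\le\sum_i(\theta_{i,j}-\theta_{i,j-1})=1.
\end{equation}
The differences $\tilde\eta_i-\eta_i$ all have the same sign, so \eqref{l1} implies $\sum_i|\tilde\eta_i-\eta_i|\le|D|+1$.

Let $u:=\min\{1,|\log(z_j/z)|\}$. As a function of $\log z$, the quantity $\eta_i$ has derivative $\eta_i(1-\eta_i)$, and the logarithm of this derivative is $1$-Lipschitz. Therefore
\[
\tfrac12u\,\eta_i(1-\eta_i)\le|\tilde\eta_i-\eta_i|\le u.
\]
Summing the lower bounds gives $u\le2(|D|+1)/V$, and so
\[
\sum_i(\tilde\eta_i-\eta_i)^2\le(|D|+1)u\le\frac{4(|D|+1)^2}{\E V}+(|D|+1)\one_{\{V<\E V/2\}}.
\]
By \eqref{smallV} and the Cauchy--Schwarz inequality, the right-hand side has bounded expectation. With \eqref{l1} we get $\E\sum_i(\xi_i\,\partial_iU_j)^2\lesssim1$. In view of \eqref{poinc}, it remains to bound $|\E U_j|$.

By \eqref{U} and Jensen's inequality, $\E U_j\le0$. Stirling's formula gives $\omega_j^2\gtrsim1/m$, so Lemma~\ref{local} and \eqref{smallV} yield
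\[
\E e^{2U_j}\lesssim m\,\E\frac1{1+V}\lesssim1.
\]
The Paley--Zygmund inequality now gives $\PP[U_j\ge-\log2]\gtrsim1$. Since $\Var U_j\lesssim1$, Chebyshev's inequality forces $\E U_j\ge-C$.
\end{proof}

The next proposition captures the cancellation between two remainders.

\begin{prop}\label{remainder}
There is $m_0=m_0(p)$ with the following property. Let $1\le k<l\le n$ with $m:=n-k\ge m_0$, and put $\delta:=(l-k)/m$. Then there are an event $G$ and a variable $\Lambda=\Lambda(\xi_1,\dotsc,\xi_n)\ge0$ such that
\[
\PP[G^c]\lesssim m^{-2},\qquad\|\Lambda\|_*\lesssim1,\qquad\Bigl|\frac{U_l}l-\frac{U_k}k\Bigr|\le\frac{\delta\Lambda}{n}\quad\text{on }G.
\]
\end{prop}

\begin{proof}
Put $s:=k/n$, $\tau:=1-s=m/n$, $s':=(1+s)/2$, and $I:=[s,s']$. For $t\in I$ we have $1-t\asymp\tau$ and $c_t\asymp c_s$. For $t\in I$ and $u\in\R$ write
\[
b:=\frac{x}{c_te^u+tx},\qquad q:=1-tb,\qquad A(t,u):=\av b-1.
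\]
Then $\partial_uA=-\av{bq}<0$, and $A(t,\cdot)$ has a unique zero $\hat u(t)$. The empirical saddle point $\hat c_t:=c_te^{\hat u(t)}$ is a smooth decreasing function of $t$.

\emph{Step 1: the event $G$.} Let $G$ be the event that $\frac1n\sum_i\xi_i^3\le2\,\E\xi^3$ and
\[
\tfrac12v_t\le\av{b_tq_t}\le2v_t,\qquad|A(t,0)|\le\tfrac14v_t\qquad\text{for }t\in\{s,s'\}.
\]
By Lemma~\ref{saddle}, the centered sums $n(\av{b_tq_t}-v_t)$ and $nA(t,0)$ have fourth moments $O(m^2)$, while $nv_t\asymp m$. The condition on $\sum_i\xi_i^3$ fails with probability $O(n^{-2})$, again by a fourth moment bound. Hence $\PP[G^c]\lesssim m^{-2}$. In Steps~1 to~3 we work on $G$.

For fixed $x$, the function $cx/(c+tx)^2$ decreases in $t$, and its logarithm is $1$-Lipschitz in $\log c$. For $t\in\{s,s'\}$ the Lipschitz property gives
\[
|A(t,\pm1)-A(t,0)|\ge(1-e^{-1})\av{b_tq_t}>v_t/4,
\]
so $|\hat u(t)|\le1$ at these two points. By monotonicity of $\hat c_t$, there is $K=K(p)$ with $|\hat u|\le K$ on $I$. For all $t\in I$ and $|u|\le K$ we then have
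\begin{equation}\label{good}
\av{bq}\asymp\tau,\qquad\av{b^3}\lesssim1,\qquad\av{b^2q}\lesssim\tau.
\end{equation}
The first estimate follows by comparison with the two endpoints of $I$, and the second from $b\lesssim1+x$. For the third, note that $b\le2$ if $s\ge1/2$, and $\tau\ge1/2$ otherwise.

\emph{Step 2: a formula for $U_j/j$.} Let $t=j/n\in I$. Since $\partial_u\av{F(t,c_te^u;\cdot)}=-A(t,u)$, formula \eqref{rep} with $c=\hat c_t$ gives
\[
\frac{U_j}j=-\Theta(t)+\frac1j\log\frac{P_j(\hat c_t)}{\omega_j},\qquad\Theta(t):=\int_0^{\hat u(t)}A(t,u)\dd u.
\]
For any $t\in I$, let $M=M(t)$ and $\hat v=\hat v(t)$ be the values of $\av{b^2}$ and $\av{bq}$ at $u=\hat u(t)$. Then $M\ge1$ and $\hat v=1-tM$. The Bernoulli sum defining $P_j(\hat c_t)$ has mean $j$ and variance $j\hat v$. By \eqref{good}, its error term in Lemma~\ref{local} is
\[
\frac{nt^3\av{b^3}}{j^2\hat v}\lesssim\frac tm.
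\]
The same bound holds for the binomial distribution defining $\omega_j$, whose variance is $j(1-t)$. If $m_0$ is large, we may take logarithms in both estimates and subtract. The term $\log\nu_j$ cancels, and
\begin{equation}\label{formula}
\frac{U_j}j=-\Theta(t)+\frac{\kappa(t)}{2n}+O\Bigl(\frac1{nm}\Bigr),\qquad
\kappa(t):=\frac1t\log\frac{1-t}{1-tM}=\int_1^{M}\frac{\mathrm dy}{1-ty}.
\end{equation}

\emph{Step 3: the derivatives of $\kappa$ and $\Theta$.} We have $\hat c_t'/\hat c_t=-M/\hat v$. Hence, by \eqref{good},
\[
M'=-2\av{b^3}+\frac{2M\av{b^2q}}{\hat v}=O(1).
\]
Also $M-1\lesssim\tau$, because $M\lesssim1$ and $tM<1$. It follows that
\begin{equation}\label{kappa}
|\kappa'(t)|\le\frac{|M'|}{\hat v}+\frac{M(M-1)}{\hat v^2}\lesssim\frac1\tau.
\end{equation}

Put $D(t):=A(t,0)$. By \eqref{good}, $|\hat u|\lesssim|D|/\tau$, and for $|u|\le K$,
\[
|\partial_t\partial_uA|=\Bigl|\Bigl\langle bq\Bigl((1-2q)\frac{c_t'}{c_t}-2b\Bigr)\Bigr\rangle\Bigr|\lesssim1.
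\]
Since $A(t,\hat u(t))=0$, we have $\Theta'(t)=\int_0^{\hat u(t)}\partial_tA(t,u)\dd u$. Thus
\begin{equation}\label{theta}
|\Theta'(t)|\lesssim|\hat u|\,|D'|+\hat u^2\lesssim\frac{Q(t)}m,\qquad Q(t):=\frac n\tau D(t)^2+n\tau D'(t)^2.
\end{equation}

\emph{Step 4: the case $l\le ns'$.} The variable $Q(t)$ is defined on the whole probability space. It is the sum of the squares of two centered i.i.d.\ sums, with summands
\[
\frac{b_t(\xi_i)-1}{\sqrt{n\tau}}\qquad\text{and}\qquad\sqrt{\frac\tau n}\;\dot b_t(\xi_i),\qquad\text{where }\dot b_t:=\frac{\partial b_t}{\partial t}=-b_t^2-\frac{c_t'}{c_t}b_tq_t.
\]
By Lemma~\ref{saddle}, $\E|b_t-1|^j\lesssim\tau$ and $\E|\dot b_t|^j\lesssim\tau^{1-j}$ for $j\in\{2,4\}$. As $n\tau\ge1$, \eqref{square} gives $\|Q(t)\|_*\lesssim1$. Since $l/n-s\ge1/n$, the estimates \eqref{formula}--\eqref{theta} show that on $G$,
\[
\Bigl|\frac{U_l}l-\frac{U_k}k\Bigr|\le\frac Cm\int_s^{l/n}(1+Q(t))\dd t=\frac{\delta\Lambda}n,
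\]
where $\Lambda$ is $C$ times the average of $1+Q$ over $[s,l/n]$. By Minkowski's inequality, $\|\Lambda\|_*\lesssim1$.

\emph{Step 5: the case $l>ns'$.} Here $\delta\ge1/2$. The integer $k':=\lfloor ns'\rfloor$ satisfies $k'>k$ and $k'\ge n/2$. Let $\Lambda'$ be the variable from Step~4 for the pair $(k,k')$. On $G$,
\[
\Bigl|\frac{U_l}l-\frac{U_k}k\Bigr|\le\frac{\Lambda'+2|U_{k'}|+2|U_l|}{n}.
\]
Take $\Lambda$ to be twice the numerator and apply Proposition~\ref{edge}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thmA} and~\ref{thmB}}

Let $s:=k/n$ and $t:=l/n$, and let $\delta$ and $g$ be as in Lemma~\ref{linear}. By \eqref{red} and \eqref{U},
\[
T:=\frac1\sigma\log\frac{\Rat}r=W+\Delta,\qquad W:=\sum_{i=1}^n\frac{g(\xi_i)}{pn\sigma},\qquad\Delta:=\frac1{p\sigma}\Bigl(\frac{U_l}l-\frac{U_k}k\Bigr).
\]
The sum $W$ has mean $0$ and variance $1$. Lemmas~\ref{saddle} and~\ref{linear} give
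\begin{equation}\label{lyap}
\sigma\asymp\frac{\delta\sqrt N}{n}\le\frac1{\sqrt N},\qquad n\,\E\Bigl|\frac{g}{pn\sigma}\Bigr|^j\lesssim N^{1-j/2}\quad(j=3,4).
\end{equation}
If $N\ge m_0$, then $n-k\ge m_0$, and Proposition~\ref{remainder} gives
\begin{equation}\label{delta}
|\Delta|\lesssim\Lambda/\sqrt N\quad\text{on }G.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thmA}]
The order of $\sigma$ is given in \eqref{lyap}. For the main bound we may assume $N\ge m_0$. Proposition~\ref{CS}, \eqref{lyap}, and \eqref{delta} yield $\dK(T,Z)\lesssim N^{-1/2}$.

Let $H(z):=(e^{\sigma z}-1)/\sigma$, so that $H(T)=(\Rat/r-1)/\sigma$. As $H$ is increasing,
\[
\dK(H(T),Z)\le\dK(T,Z)+\dK(H(Z),Z).
\]
The numbers $z$ and $H(z)$ have the same sign, and both have modulus at least $\frac12\min\{|z|,1/\sigma\}$. Moreover, $|H(z)-z|\le\sigma z^2$ for $|z|\le1/\sigma$. The decay of the Gaussian density then gives $\dK(H(Z),Z)\lesssim\sigma\lesssim N^{-1/2}$.
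\end{proof}

We prove the lower bound with an additional shift, which is needed for Corollary~\ref{cor1}.

\begin{lem}\label{lower}
Consider a sequence of pairs $(n,k)$ with $N\to\infty$. Let $l=n$, and let $\varepsilon\ge0$ be deterministic with $\varepsilon\sqrt N$ bounded along the sequence. Then
\[
\liminf\sqrt N\,\dK\Bigl(\frac{e^{\sigma(T+\varepsilon)}-1}\sigma,Z\Bigr)>0.
\]
\end{lem}

\begin{proof}
Suppose not, and pass to a subsequence along which the distance is $o(N^{-1/2})$. Put $Z_\sigma:=\sigma^{-1}\log\max\{1+\sigma Z,1/2\}$. Then
\[
\dK(T+\varepsilon,Z_\sigma)=o(N^{-1/2}),\qquad Z_\sigma=Z-\tfrac12\sigma Z^2+O(\sigma^2|Z|^3).
\]
Fix $K\ge1$ and let $\phi(x):=K\arctan(x/K)$. Since $\phi$ has bounded variation, we have $\E\phi(T+\varepsilon)-\E\phi(Z_\sigma)=o(N^{-1/2})$. Put $\mu_3:=\E W^3=O(N^{-1/2})$. With constants that may depend on $K$ and on the sequence,
\begin{align*}
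\E\phi(Z_\sigma)&=\E\phi(Z)-\tfrac\sigma2\,\E[Z^2\phi'(Z)]+O(1/N),\\
\E\phi(T+\varepsilon)&=\E\phi(W)+\E[\phi'(W)(\Delta\one_G+\varepsilon)]+O(1/N),\\
\E\phi(W)&=\E\phi(Z)+\tfrac{\mu_3}6\,\E\phi'''(Z)+O(1/N).
\end{align*}
The first two lines follow from Taylor's formula and \eqref{delta}. For the third, use Lindeberg's method: replace the summands of $W$ one at a time by Gaussian variables, and expand to third order. By \eqref{lyap}, the fourth-order errors sum to $O(1/N)$. The expectation of $\phi'''$ at each intermediate sum is $\E\phi'''(Z)+O(N^{-1/2})$, by the same replacement carried out to second order. Combining the three lines, we obtain
\begin{equation}\label{star}
\tfrac{\mu_3}6\,\E\phi'''(Z)+\E[\phi'(W)(\Delta\one_G+\varepsilon)]+\tfrac\sigma2\,\E[Z^2\phi'(Z)]=o(N^{-1/2}).
\end{equation}
We have $|\phi'''|\lesssim K^{-2}$ and $|1-\phi'(x)|\le|x|/K$. So the left-hand side of \eqref{star} differs from $\E[\Delta\one_G]+\varepsilon+\sigma/2$ by $O(1/(K\sqrt N))$, with a constant independent of $K$. As $K$ is arbitrary,
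\begin{equation}\label{bias}
\E[\Delta\one_G]+\varepsilon+\sigma/2=o(N^{-1/2}).
\end{equation}

Since $l=n$, we have $\Delta=-U_k/(pk\sigma)$ and $\sigma\asymp\sqrt N/n$. Let $\psi(u):=e^u-1-u\ge0$. From $\E e^{U_k}=1$ we get
\[
\E[\Delta\one_G]\ge\frac{\E[\psi(U_k)\one_G]-\PP[G^c]}{pk\sigma},\qquad
\frac{\PP[G^c]}{k\sigma}\lesssim\frac{n}{k(n-k)^2\sqrt N}=o(N^{-1/2}).
\]
Thus \eqref{bias} forces $\varepsilon+\sigma=o(N^{-1/2})$ and $\E[\psi(U_k)\one_G]\to0$. The first relation gives $N=o(n)$, that is, $s\to1$. The second gives $U_k\to0$ in probability. By Proposition~\ref{edge}, $U_k$ is bounded in $L^2$, so $\E|U_k|\to0$ and $\E|\Delta|=o(N^{-1/2})$. For $K=1$ we have $\E\phi'''(Z)=\operatorname{Cov}(Z^2,(1+Z^2)^{-1})<0$. Hence \eqref{star} gives $\mu_3=o(N^{-1/2})$.

On the other hand, put $w:=c_s/s\to0$ and $Y:=\log(1+w/\xi)\ge0$. Then
\[
-s\,g(\xi)=Y-\E Y+(1-s)(\log\xi-\E\log\xi).
\]
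We have $\E Y^3\gtrsim\PP[\xi\le w]\gtrsim w^a$. By \eqref{logmom} and Lemma~\ref{saddle}, the terms after $Y$ have $L^3$-norm $O(w^{a/2})=o(w^{a/3})$. Therefore $|\E g^3|\gtrsim w^a\asymp N/n$, and
\[
|\mu_3|=\frac{n\,|\E g^3|}{(pn\sigma)^3}\gtrsim N^{-1/2}.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
If no such constant existed, there would be a sequence of pairs $(n,k)$ with $N\to\infty$ along which the distance is $o(N^{-1/2})$. This contradicts Lemma~\ref{lower} with $\varepsilon=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmC}}

For $0\le j<n$ put
\[
J_j:=jL_n+\log\Bigl(\tbinom nj^{-1}e_j(1/\xi_1,\dotsc,1/\xi_n)\Bigr).
\]
The identity $e_{n-j}(x)=e_n(x)\,e_j(1/x_1,\dotsc,1/x_n)$ gives $L_{n-j}=L_n+J_j/(n-j)$. Hence
\begin{equation}\label{dual}
-p\log\Rat=\frac{J_m}{n-m}-\frac{J_{m'}}{n-m'}.
\end{equation}
Also $L_n=pm_p+O_\PP(n^{-1/2})$. All quantities are symmetric in the $\xi_i$, so we may replace the sample by its order statistics. As in the series representation of stable laws~\cite{LWZ}, we realize these as $\xi_i=F_\xi^{-1}(\Gamma_i/\Gamma_{n+1})$, where $F_\xi$ is the distribution function of $\xi$.

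\emph{Part 1.} We have $F_\xi(x)\le(x/d_p)^a$, with asymptotic equality as $x\to0$. So almost surely
\[
\frac{d_p}{n^p\xi_i}\to\Gamma_i^{-p}\quad\text{for each }i,\qquad\frac{d_p}{n^p\xi_i}\le\Bigl(\frac{\Gamma_{n+1}}n\Bigr)^p\Gamma_i^{-p}.
\]
As $p>1$, dominated convergence gives $(d_p/n^p)^je_j(1/\xi_1,\dotsc,1/\xi_n)\to\mathcal E_j$ for fixed $j$. Thus
\[
J_j=j\bigl((p-1)\log n+pm_p-\log d_p\bigr)+\log(j!\,\mathcal E_j)+o_\PP(1).
\]
By \eqref{dual}, $np(1-\Rat)=J_m-J_{m'}+o_\PP(1)$, and the convergence follows.

Every set of $j-1$ indices misses one of $1,\dotsc,j$, so $j\mathcal E_j\ge\Gamma_j^{-p}\mathcal E_{j-1}$. The limit is therefore at least $-p(m-m')\log\Gamma_m$. Since $\PP[\Gamma_m\le x]\sim x^m/m!$ as $x\to0$, the upper tail of the limit decays at most exponentially fast. So the limit is neither constant nor Gaussian.

\emph{Part 2.} Now $\xi_i=-\log(1-u_i)$ with $u_i:=\Gamma_i/\Gamma_{n+1}$, and $m_1=-\gamma$. Let
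\[
H_n(y):=\sum_{i=1}^n\frac1{n\xi_i+y},\qquad y\ge0.
\]
The function $-1/\log(1-u)-1/u$ is bounded on $(0,1)$ and has integral $-\gamma$. By the law of large numbers,
\[
H_n(0)=\frac{\Gamma_{n+1}}n\sum_{i=1}^n\frac1{\Gamma_i}-\gamma+o_\PP(1)=\log n+\zeta(0)+o_\PP(1).
\]
Next, $H_n(0)-H_n(y)=\sum_iy/(n\xi_i(n\xi_i+y))$. Since $n\xi_i\to\Gamma_i$ and $\xi_i\ge u_i$, dominated convergence shows that this tends almost surely to $\zeta(0)-\zeta(y)$, locally uniformly in $y$. Thus
\begin{equation}\label{Hn}
\sup_{0\le y\le\lambda+1}|H_n(y)-\log n-\zeta(y)|=o_\PP(1).
\end{equation}

Apply Lemma~\ref{newton} to $x_i=1/(n\xi_i)$. Summing the recursion gives $j/z_j=\sum_ix_i(1-\theta_{i,j-1})$. The bounds on $\theta_{i,j-1}$ then give
\[
H_n(z_j)\le\frac j{z_j}\le H_n(z_{j-1}),\qquad1\le j\le m,
\]
where $z_0=0$. The function $yH_n(y)$ is increasing, and by \eqref{Hn} its value at $\lambda+1$ exceeds $m$ with probability tending to $1$. On that event $z_j\le\lambda+1$ for all $j\le m$. By \eqref{Hn} we obtain successively, uniformly in $1\le j\le m$,
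\[
\frac j{z_j}=\log n+O_\PP(1),\qquad z_j=\frac j{\log n}+o_\PP(1),\qquad\frac j{z_j}=\log n+\zeta\Bigl(\frac j{\log n}\Bigr)+o_\PP(1).
\]
Consequently, again uniformly in $j\le m$,
\[
J_j-J_{j-1}=L_n+\log\frac j{z_j}+\log\frac n{n-j+1}=\log\log n-\gamma+\frac{\zeta(j/\log n)+o_\PP(1)}{\log n}.
\]
By \eqref{dual}, $n(1-\Rat)=J_m-J_{m'}+O_\PP((\log n)^3/n)$. Averaging over $m'<j\le m$ and using the continuity of $\zeta$ proves the convergence.

Put $\phi(x):=\int_0^1(x+\lambda'+(\lambda-\lambda')u)^{-1}\dd u>0$. The limit equals almost surely
\[
\lim_{K\to\infty}\Bigl(\sum_{\Gamma_i\le K}\phi(\Gamma_i)-\log K-\gamma\Bigr).
\]
So it is the sum of $\sum_{\Gamma_i\le1}\phi(\Gamma_i)$ and an independent variable. This first summand is nonconstant and has an atom at $0$. Hence the limit is nonconstant, and by Cram\'er's decomposition theorem it is not Gaussian.\qed

\subsection{Proofs of the corollaries}

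\begin{proof}[Proof of Corollary~\ref{cor1}]
Writing $t^{-1}\log(1+tx/c)=\int_0^{x/c}(1+ty)^{-1}\dd y$ shows that $f_t(x)$ is smooth in $t\in[0,1/2]$, with derivatives bounded by polynomials in $x$. Since $c_0'=-\E\xi^2=-(1+p)$,
\[
\partial_tf_t(x)\big|_{t=0}=\frac{1-x^2}2+(1+p)(x-1)=\frac{p^2-(x-1-p)^2}2.
\]
At $x=\xi$ this has mean $-p/2$ and variance $\rho_p^2$. Also $h(0)=0$ and $h(1)=pm_p$. Let $s=k/n$, $t=l/n$, and $\Xi:=(\Rat/r-1)/\sigma$. We may assume that $n$ is large.

For \eqref{cor1b} we may assume $l\le\sqrt n$. Taylor's formula gives
\[
\log r=-\frac{t-s}2(1+O(t)),\qquad\sigma=\frac{(t-s)\rho_p}{p\sqrt n}(1+O(t)).
\]
So the statistic in \eqref{cor1b} equals $\rho_p(1+O(t))\,\Xi+O(l/\sqrt n)$, with deterministic error terms. As $N\asymp n$, Theorem~\ref{thmA} gives \eqref{cor1b}.

For \eqref{cor1a} we may assume $k\le\sqrt n$. With $l=n$ we have $e^{-m_p}r=e^{-h(s)/p}=1+\frac s2(1+O(s))$ and $\sqrt n\,\sigma=s_p(1+O(s))$. Hence
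\begin{equation}\label{shift}
\sqrt n\bigl(e^{-m_p}\Rat-1\bigr)=s_p(1+O(s))\,\Xi+\frac k{2\sqrt n}(1+O(s)),
\end{equation}
and Theorem~\ref{thmA} gives \eqref{cor1a}.

It remains to prove the lower bound. By \eqref{shift} and Theorem~\ref{thmA}, there is $k_0=k_0(p)$ such that
\[
\frac12-\PP\bigl[\Rat_{k,n,p}^{(n)}\le e^{m_p}\bigr]\gtrsim\frac k{\sqrt n}\qquad(k_0\le k\le\sqrt n).
\]
By Maclaurin's inequality the left-hand side is nondecreasing in $k$, so this also settles $k>\sqrt n$. For each of the finitely many $k<k_0$, put $\varepsilon:=-h(s)/(p\sigma)$, which is positive and of order $n^{-1/2}$. Then $e^{-m_p}\Rat=e^{\sigma(T+\varepsilon)}$. Lemma~\ref{lower} gives the claim, because replacing $\sigma$ by $s_p/\sqrt n$ in the scaling changes the distance by only $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
For $p=1$ we have $N\ge(n-k_n)/\log(en)$, and $N$ is bounded along every subsequence on which $(n-k_n)/\log n$ is bounded. This gives the stated form of the condition $N\to\infty$. If it holds, Theorem~\ref{thmA} gives asymptotic normality.

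If it fails, the hypotheses of one part of Theorem~\ref{thmC} hold along a subsequence. Along it, an affine normalization of the ratio has a nonconstant, non-Gaussian limit. By the convergence of types theorem, no affine normalization can converge to $Z$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Al} J.~M. Aldaz, Concentration of the ratio between the geometric and arithmetic means, \emph{J. Theoret. Probab.} 23 (2010).

\bibitem{AGL} R.~Arratia, L.~Goldstein, and B.~Langholz, Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics, \emph{Ann. Statist.} 33 (2005).

\bibitem{Bo} S.~G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999).

\bibitem{BIP} J.~Bochi, G.~Iommi, and M.~Ponce, The Hal\'asz--Sz\'ekely barycenter, arXiv:2103.05182.

\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, \emph{Bernoulli} 13 (2007), 581--599.

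\bibitem{vE} B.~van Es, On the weak limits of elementary symmetric polynomials, \emph{Ann. Probab.} 14 (1986), 677--695.

\bibitem{vEH} A.~J. van Es and R.~Helmers, Elementary symmetric polynomials of increasing order, \emph{Probab. Theory Related Fields} 80 (1988), 21--35.

\bibitem{FJP} L.~Fr\"uhwirth, M.~Juhos, and J.~Prochno, The Maclaurin inequality through the probabilistic lens, arXiv:2312.12134.

\bibitem{GM} E.~Gluskin and V.~Milman, Note on the geometric-arithmetic mean inequality, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003.

\bibitem{Ha} J.~H\'ajek, Asymptotic theory of rejective sampling with varying probabilities from a finite population, \emph{Ann. Math. Statist.} 35 (1964).

\bibitem{HS} G.~Hal\'asz and G.~J. Sz\'ekely, On the elementary symmetric polynomials of independent random variables, \emph{Acta Math. Acad. Sci. Hungar.} 28 (1976).

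\bibitem{JM} J.~Jalowy and A.~Marynych, Zeros and exponential profiles of (random) polynomials III: Fluctuations, arXiv:2611.36092.

\bibitem{KPV} Z.~Kabluchko, J.~Prochno, and V.~Vysotsky, Yet another note on the arithmetic-geometric mean inequality, arXiv:1810.06053.

\bibitem{KT} T.~Kaufmann and C.~Th\"ale, Sharpening the probabilistic arithmetic-geometric mean inequality, arXiv:2112.04340.

\bibitem{LWZ} R.~LePage, M.~Woodroofe, and J.~Zinn, Convergence to a stable distribution via order statistics, \emph{Ann. Probab.} 9 (1981).

\bibitem{Ma} P.~Major, The limit behavior of elementary symmetric polynomials of i.i.d.\ random variables when their order tends to infinity, \emph{Ann. Probab.} 27 (1999), 1980--2010.

\bibitem{NR} A.~Naor and D.~Romik, Projecting the surface measure of the sphere of $\ell_p^n$, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003).

\bibitem{RR} S.~T. Rachev and L.~R\"uschendorf, Approximate independence of distributions on spheres and their stability properties, \emph{Ann. Probab.} 19 (1991).

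\bibitem{SZ} G.~Schechtman and J.~Zinn, On the volume of the intersection of two $L_p^n$ balls, \emph{Proc. Amer. Math. Soc.} 110 (1990).

\bibitem{Sz} G.~J. Sz\'ekely, A limit theorem for elementary symmetric polynomials of independent random variables, \emph{Z. Wahrsch. Verw. Gebiete} 59 (1982).

\bibitem{Th} C.~Th\"ale, Reversing the arithmetic-geometric mean inequality, 2021.

\end{thebibliography}

\end{document}
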